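# Graded Completion of Underdetermined Interpolation Models: The Optimal Dimension Exponent for Derivative-Free Optimization at Every Smoothness Order p ≥ 4

Claude

*Autonomous unpublished manuscript*

## Abstract

The BUP-TR method of Hu, Xie, Yuan and Zhang completes an underdetermined interpolation model by projecting a prior model onto the interpolation conditions. Under an accuracy assumption on the prior, it finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ evaluations. We study a graded form of this projection, in which the previous model is the prior and the coefficients of degree $j$ are refitted once every $n^{j-1}$ iterations. No accuracy assumption is needed. If the $p$th derivative of the objective is Lipschitz, the method uses
$$O\big(n^p+n^{(p+1)/2}\varepsilon^{-(p+1)/p}\big)$$
evaluations. For $p\ge4$, the best earlier dimension factor known to us is $n^{p-1+1/p}$. We also prove that, for every $p\ge4$, both terms are necessary for all deterministic algorithms, up to a factor $n^{o(1)}$, unless $\varepsilon$ is exponentially small in a power of $n$.

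## 1 Introduction

A derivative-free method approaches the problem
$$\min_{x\in\mathbb R^n}f(x)$$
through values of $f$ alone. Its cost is the number of values it requests before it produces a point with $\|\nabla f(x)\|\le\varepsilon$. Extra smoothness improves the dependence of this cost on $\varepsilon$, but a model of degree $p$ has about $n^p$ coefficients to fit. This paper determines how much of that growth in $n$ is unavoidable.

### 1.1 Model completion and its complexity

Following Powell [2], one can interpolate at few points and take the undetermined coefficients from an earlier model. Hu, Xie, Yuan and Zhang [1] formulate this step as a weighted projection of a prior model, which they call hard-MAP completion.

Their main theorem gives $C_{\rm eval}\varepsilon^{-2}$ evaluations for objectives with Lipschitz gradient. They report $C_{\rm eval}=O(n^2/\mu_M^2)$, where $\mu_M$ is a geometry threshold. The theorem assumes that every prior is accurate at the scale of the trust region, and its bound does not improve when $f$ is smoother.

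### 1.2 The graded method

We use models of degree $p$ and vary the interpolation set. Most iterations use $n+1$ points. Every $n$th iteration uses $O(n^2)$ points, every $n^2$th uses $O(n^3)$, and so on. The average cost is $O(n)$ evaluations per iteration. The gradient error of the model is nevertheless of order $p$ in the trust-region radius.

### 1.3 Related work

With derivatives of order $p$, the optimal number of oracle calls has order $\varepsilon^{-(p+1)/p}$ [3, 4]. With function values, the question is the accompanying power of $n$.

For $p=1$, trust-region methods attain $O(n\varepsilon^{-2})$; see Chaudhry and Scheinberg [5] and, for Powell-style variants, [6]. Lower bounds for exact values appear in [7, 8], and in [9] for convex problems.

For $p=2$, reusing a Hessian over many steps [10] gives the factor $n^{3/2}$ [11]. The gradient bounds of Adil et al. [12] and Chen et al. [13] reduce this to $n^{4/3}$ after finite differencing. Wu et al. [14] prove the matching lower bound for gradient queries.

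For general $p$, the closest work we know is by Doikov and Grapiglia [15]. They reuse a finite-difference tensor of order $p$ and need $O(n^{1/p}\varepsilon^{-(p+1)/p})$ calls to an oracle of order $p-1$. Simulating that oracle by function values gives the factor $n^{p-1+1/p}$. Our method applies their idea of reuse at all orders simultaneously.

The lower bound borrows the following ideas.

- Lemma B.2 adapts the simulation argument of Raz and McKenzie [16], in the gap-Hamming form of Chattopadhyay et al. [17].
- Partial sums serve as checkpoints, as in the verifiable counting of Choudhuri et al. [18].
- Circuits are encoded as sums of squares of quadratics, a classical device [19].
- Periodic functions are computed by folding, as in Telgarsky [20].
- Hidden directions, as in [4], are placed in a hierarchy of registers, as in [14].

The versions we need are proved below.

### 1.4 Contributions and organization

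- *A smaller evaluation bound.* Theorem 4.3 gives the factor $n^{(p+1)/2}$ for every $p\ge1$, without a prior-accuracy assumption. For $p=4$ the exponent falls from $13/4$ to $5/2$, and for large $p$ it is roughly halved.
- *A matching lower bound.* Theorem 4.4 shows that no deterministic algorithm has a smaller exponent when $p\ge4$. In particular, the saving from $n^{3/2}$ to $n^{4/3}$ at $p=2$ has no analogue at these orders.

Section 2 fixes notation, Section 3 presents the method, and Section 4 states the results. The proofs are in the appendices.

## 2 Interpolation Preliminaries

**Notation.** Vectors carry the Euclidean norm and multilinear forms the induced operator norm. The closed ball is written $\mathbb B(x,\Delta)$. The letter $C$ denotes a constant that depends only on $p$ and may change between occurrences. We write $X\approx Y$ if $|\log(X/Y)|\le C\sqrt{\log n}$.

### 2.1 Scaled polynomial representation

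For a center $x$ and a spacing $h>0$, let
$$Y_j(x,h)=\{x+h\alpha:\alpha\in\mathbb N_0^n,\ |\alpha|\le j\},\qquad N_\beta(x+hu)=\prod_{i=1}^n\binom{u_i}{\beta_i}.$$
The Newton polynomials $N_\beta$ with $|\beta|\le p$ form a basis of the polynomials of degree at most $p$. The value $N_\beta(x+h\alpha)$ is zero unless $\beta\le\alpha$, and it is one when $\beta=\alpha$. Hence interpolation on $Y_j$ determines the coefficients with $|\beta|\le j$ and places no condition on the others.

### 2.2 Trust-region decrease condition

For a $C^1$ model $m$, we ask for a trial point $x^+$ and a witness $\widehat x$ in $\mathbb B(x,\Delta)$ such that
$$m(x)-m(x^+)\ge\tfrac12\Delta\|\nabla m(\widehat x)\|.\tag{1}$$

Such points exist. Let $x^+$ minimize $m$ on the ball, with decrease $a$. If $a=0$, take $\widehat x=x$. Otherwise let $\widehat x$ minimize $m(y)+2a\|y-x\|/\Delta$ on the ball. This minimizer is interior, so $\|\nabla m(\widehat x)\|\le2a/\Delta$.

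For a polynomial model, global minimization is unnecessary. One can follow the steepest-descent curve for length $\Delta$, or to a stationary point, and take as witness its point of least gradient norm.

### 2.3 Evaluation accounting

Function values are exact, and only evaluations of $f$ are counted. In a deterministic algorithm, each query and the output are arbitrary functions of the problem parameters and the earlier values.

## 3 Graded Model Completion

### 3.1 The completion rule

Let $m^\pi$ be a known $C^1$ function, the initial prior. The default is $m^\pi=0$. Each model is $m^\pi$ plus a polynomial of degree at most $p$.

The *completion of order $j$* of a model $m$ adds to $m$ the polynomial of degree at most $j$ that interpolates $f-m$ on $Y_j$. By Section 2.1, this is the projection of $m$ onto the interpolation conditions for any diagonal precision matrix in the Newton basis. It is therefore a hard-MAP completion in the sense of [1], with the previous model as prior.

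### 3.2 The algorithm

Put $\Gamma=n^{p(p-1)/2}$.

**Algorithm 1.** Choose $x_0$, $\Delta_0>0$ and $\kappa>0$. Set $m_{-1}=m^\pi$ and $\tau=0$. For $k=0,1,\dots$:

1. Let $j_k$ be the largest $j\le p$ such that $n^{j-1}$ divides $\tau$. Let $m_k$ be the completion of $m_{k-1}$ of order $j_k$, with center $x_k$ and spacing $\Delta_k/(p\sqrt n)$.
2. Find $x_k^+$ and $\widehat x_k$ satisfying (1) for $m_k$ on $\mathbb B(x_k,\Delta_k)$.
3. If $f(x_k)-f(x_k^+)\ge\kappa\Gamma\Delta_k^{p+1}$, the iteration is *successful*. Set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=\Delta_k$, and increase $\tau$ by one.
4. Otherwise *record* $\widehat x_k$, and set $x_{k+1}=x_k$, $\Delta_{k+1}=\Delta_k/2$ and $\tau=0$.

## 4 Convergence and Evaluation Complexity

### 4.1 Assumption for the analysis

**Assumption 4.1.** The function $f-m^\pi$ is of class $C^p$, its $p$th derivative is $L$-Lipschitz, and $f(x_0)-\inf f\le f_{\rm gap}$.

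If $m^\pi$ is any polynomial of degree at most $p$, this is a condition on $f$ alone. Define the scale-invariant quantity
$$T=f_{\rm gap}\,L^{1/p}\,\varepsilon^{-(p+1)/p}.$$

### 4.2 Accuracy of the completed model

**Lemma 4.2 (Gradient error).** Under Assumption 4.1 there is a constant $c_p$, depending only on $p$, such that for every $k$,
$$\|\nabla f(x)-\nabla m_k(x)\|\le c_pL\Gamma\Delta_k^p\qquad\text{for all }x\in\mathbb B(x_k,\Delta_k).$$

*Proof.* See Appendix A.1.

### 4.3 Global convergence and evaluation complexity

**Theorem 4.3 (Upper bound).** Under Assumption 4.1, Algorithm 1 records infinitely many points, and $\nabla f$ tends to zero along them.

Let $\bar\kappa=2\kappa+3c_pL$ and $\Delta_\varepsilon=(\varepsilon/(\bar\kappa\Gamma))^{1/p}$. If $\Delta_\varepsilon\le\Delta_0$, a point with $\|\nabla f\|\le\varepsilon$ is recorded within
$$Cn^p\Big(1+\log\frac{\Delta_0}{\Delta_\varepsilon}\Big)+C\,n^{(p+1)/2}\,\frac{f_{\rm gap}}{\kappa}\Big(\frac{\bar\kappa}{\varepsilon}\Big)^{(p+1)/p}$$
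evaluations. With $\kappa=L$ and $\Delta_0=\Delta_\varepsilon$, the first recorded point is $\varepsilon$-stationary, and its cost is at most
$$C\big(n^p+n^{(p+1)/2}T\big).$$

*Proof.* See Appendix A.2.

For $p=1$ this is the known rate $O(n\varepsilon^{-2})$. For $p=2$ it is the rate of [11].

### 4.4 Optimality of the dimension exponent

**Theorem 4.4 (Lower bound).** Let $p\ge4$ and $m^\pi=0$. Let $n$ be sufficiently large in terms of $p$, and let $1\le T\le\exp(n^{1/3})$. Suppose a deterministic algorithm returns an $\varepsilon$-stationary point of every $f$ satisfying Assumption 4.1. Then on some such $f$ it uses at least
$$e^{-C\sqrt{\log n}}\big(n^p+n^{(p+1)/2}T\big)$$
evaluations. For $p\in\{2,3\}$, the same bound holds with a suitable known quartic prior $m^\pi$.

The proof chains about $T/n^{(p-1)/2}$ copies of the following polynomial problem. Each copy costs about $n^p$ evaluations.

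**Proposition 4.5 (A hard polynomial family).** Fix $p\ge2$ and a constant $A\ge(p+2)^2$ depending only on $p$. For all large $n$ there exist:

- a number $R\approx n^{(p-1)/2}$ and an integer $N\approx n^p$;
- a quartic polynomial $P(z,z')$ in at most $n/2$ variables, and a sub-block $z^*$ of $z$;
- a family of pairs $(G,c)$, where $G(z)$ is a homogeneous polynomial of degree $p$ with $\|D^pG\|\le R$, and $c$ is a unit vector.

They have the following properties.

**(a)** $P\ge-1$ everywhere, and $P\le R$ somewhere.

**(b)** Suppose that at a point either $P\le R^A$, or both $\|\nabla_zP\|\le R^A$ and $\|\nabla_{z'}P\|\le1$. Then $\|z\|\le R$, and $|G(z)|\le R$ for every pair.

**(c)** If $\|z\|\le R$, $\|\nabla_z(P+G)\|\le A$ and $\|\nabla_{z'}P\|\le1$, then $\langle c,z^*\rangle\ge\frac12\|z^*\|+2$.

**(d)** Any $N$ adaptive requests for values $G(z)$ can be answered so that some pair agrees with all answers and satisfies $\langle c,z^*\rangle\le\frac12\|z^*\|$ at all requested points.

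The form $G$ stores about $n^{p-1}$ bits, and learning one of them costs about $n$ evaluations (Appendix B). Descent on $P+G$ adds these bits and retrieves $c$ from an address given by their sum (Appendices C and D). Theorem 4.4 is deduced in Appendix E. The restriction $p\ge4$ enters only through $D^{p+1}P=0$.

**Remark 4.6 (Scope).** The hard functions have very large derivatives of order at most four. Theorem 4.4 therefore does not exclude bounds that also involve lower-order Lipschitz constants. It does not cover randomized algorithms that may fail with positive probability.

## 5 Conclusion

Graded completion reaches the rate $\varepsilon^{-(p+1)/p}$ with $O(n)$ evaluations per iteration on average. For $p\ge4$, its dimension exponent $(p+1)/2$ is optimal among deterministic methods. The results concern exact evaluation counts, and we have not studied rounding errors or practical performance. The randomized complexity and the removal of the factor $e^{C\sqrt{\log n}}$ are left open.

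# Technical Appendices

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.2

*Step 1: interpolation error.* Suppose that $e$ vanishes on $Y_j(x,h)$ and that $D^je$ is $K$-Lipschitz on $\mathbb B(x,ph)$. We claim that
$$\|D^ie(x)\|\le C_*\,n^{i/2}Kh^{j+1-i}\qquad(1\le i\le j),\tag{2}$$
where $C_*$ depends only on $p$.

A partial derivative of order $i$ involves at most $p$ coordinates. Restrict $e$ to those coordinates. Its Taylor polynomial of degree $j$ is bounded by $CKh^{j+1}$ on the restricted lattice, which is unisolvent. By scaling and equivalence of norms, the partial derivative is at most $C_*Kh^{j+1-i}$. Bounding the operator norm by the Frobenius norm gives (2).

*Step 2: propagation.* A *stage* is a maximal run of iterations with the same radius $\Delta$. Fix a stage, and put $e_k=f-m_k$ and $h=\Delta/(p\sqrt n)$. Define
$$E_{p+1}=L,\qquad E_i=(C_*+1)\,n^{i-1}\Delta\,E_{i+1}.$$
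We prove by downward induction on $i\le p$ that $\|D^ie_k\|\le E_i$ on $\mathbb B(x_k,\Delta)$ for all $k$ in the stage. The induction hypothesis and Assumption 4.1 make $D^je_k$ $E_{j+1}$-Lipschitz on this ball for $i\le j\le p$.

Let $k'\le k$ be the last iteration with $j:=j_{k'}\ge i$. It lies in the stage, and $k-k'<n^{i-1}$. By (2),
$$\|D^ie_{k'}(x_{k'})\|\le C_*n^{i/2}h^{j+1-i}E_{j+1}\le C_*n^{i/2}hE_{i+1}\le C_*n^{i-1}\Delta E_{i+1}.$$
Later corrections have degree less than $i$, so $D^ie_l=D^ie_{k'}$ for $k'\le l\le k$.

For $x\in\mathbb B(x_k,\Delta)$, the path $x_{k'},\dots,x_k,x$ has at most $n^{i-1}$ segments. Each lies in its own trust region and changes $D^ie_{k'}$ by at most $\Delta E_{i+1}$. This completes the induction, and $E_1=(C_*+1)^pL\Gamma\Delta^p$. ∎

### A.2 Proof of Theorem 4.3

Every stage is finite because $f$ is bounded below. At the unsuccessful iteration that ends it, (1) and Lemma 4.2 give
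$$\tfrac12\Delta_k\|\nabla m_k(\widehat x_k)\|\le(\kappa+c_pL)\Gamma\Delta_k^{p+1}.$$
A second use of the lemma gives $\|\nabla f(\widehat x_k)\|\le\bar\kappa\Gamma\Delta_k^p$. This proves convergence.

The first stage with radius at most $\Delta_\varepsilon$ therefore records an $\varepsilon$-stationary point. Up to its end there are at most $2+\log_2(\Delta_0/\Delta_\varepsilon)$ stages, all with radius above $\Delta_\varepsilon/2$. The number of successful iterations is at most
$$\frac{2^{p+1}f_{\rm gap}}{\kappa\Gamma\Delta_\varepsilon^{p+1}}=2^{p+1}n^{(p-1)/2}\,\frac{f_{\rm gap}}\kappa\Big(\frac{\bar\kappa}\varepsilon\Big)^{(p+1)/p}.$$
A stage with $t$ successful iterations uses at most
$$t+1+\sum_{j=1}^p\Big(1+\frac t{n^{j-1}}\Big)\binom{n+j}j\le C(n^p+nt)$$
evaluations. Summing over the stages proves the theorem. ∎

## B A Memory That Resists Linear Measurements

From now on $p\ge2$. Let $B$ be a large integer, and put $d=8B$ and $b=\lceil e^{\sqrt{\log B}}\rceil$. Let $H$ be the largest integer with
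$$16(H+1)b^{H+1}\le B^{p-1}.$$
Appendix D will choose $B\approx n$. Then $H=O(\sqrt{\log n})$ and $b^H\approx n^{p-1}$.

### B.1 A counting problem

Consider $b$ complete $b$-ary trees of height $H$. The nodes at height $\ell$ are $(\ell,q)$ with $0\le q<b^{H+1-\ell}$. The children of $(\ell,q)$ are $(\ell-1,bq+i)$ with $0\le i<b$. Each leaf carries a bit, and $u_v$ is the sum of the bits below the node $v$.

A tape has cells $0,\dots,B^{p-1}$. The node $v=(\ell,q)$ has origin
$$o(\ell,q)=16\ell b^{H+1}+8b^\ell(2q+1)$$
and owns the cells $o(v),\dots,o(v)+b^\ell$. The intervals $|t-o(\ell,q)|<8b^\ell$ are disjoint and lie on the tape.

The cells $o(v)+u_v$ are *marked*, and all others are unmarked. The *key cell* is the marked cell of $(H,0)$. A *probe* asks whether a given cell is marked.

**Lemma B.1.** Probes can be answered online so that, after fewer than $b^H$ probes, some choice of bits agrees with all answers and has an unprobed key cell.

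*Proof.* We *freeze* subtrees by fixing all their bits. Probes in a frozen subtree, and probes of cells without an owner, are answered truthfully. Every other probe is answered "unmarked" and is charged to the owner.

Let $e_v$ be the number of leaves below $v$ minus the number of charges in its subtree. We maintain $e_v\ge1$ outside frozen subtrees, and $e_v=0$ at the roots of maximal frozen subtrees. After a new charge, all these numbers are still nonnegative.

For such a node $v$, let $A_v$ be the set of values of $u_v$ consistent with the answers and frozen bits in its subtree. We claim that $|A_v|\ge e_v+1$. This is clear for leaves and frozen roots. For other nodes it follows by induction, because $|A+A'|\ge|A|+|A'|-1$ for nonempty sets of integers and each charge at $v$ excludes at most one value.

All these sets are therefore nonempty. If the charge made some $e_v$ zero, we freeze the highest such node consistently, which restores the invariant.

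After fewer than $b^H$ probes, the node $(H,0)$ is not frozen. Every probe of its cells was thus answered "unmarked". ∎

### B.2 Storing the tape in a multilinear form

An *address* of cell $k$ is the residue modulo $d$ of an integer tuple $(q_1,\dots,q_{p-1})$ with $q_1=k$ and $|q_j-k/B^{j-1}|<2$. Each cell has at most $4^{p-2}$ addresses.

Distinct cells have no common address. Indeed, suppose $k$ and $k'$ share one, and $|k-k'|\le4B^j$. Then $|q_j-q_j'|<4B+4\le d$, so $q_j=q'_j$ and $|k-k'|\le4B^{j-1}$. Descending from $j=p-1$ gives $q_1=q_1'$.

For rows $g_k\in\mathbb R^d$, define the $p$-linear form
$$\mathcal M_g[\zeta,a_1,\dots,a_{p-1}]=\sum_k\ \sum_{q\text{ address of }k}\langle\zeta,g_k\rangle\prod_j(a_j)_{q_j}.$$
For unit arguments, this is a linear functional of $g$ of norm at most $2^{p-2}$.

Let $\Sigma=\{\pm d^{-1/2}\}^d$. Hoeffding's inequality and a net of size $C^d$ for the unit arguments give a constant $C_1$ with the following property: at least half of all $g$ with rows in $\Sigma$ satisfy $\|\mathcal M_g\|\le C_1$.

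Let $\psi_1(t)=\psi(t)=(1-4t^2)_+^2$. For $j\ge2$, let $\psi_j$ be the centered quadratic B-spline. It is supported on $[-\frac32,\frac32]$, and its integer translates sum to one. Define
$$a_j(t)=\sum_{q\in\mathbb Z}\psi_j(t/B^{j-1}-q)\,\mathbf e_{q\bmod d}.$$
Then $\|a_j\|\le1$ and $\|a_j'\|\le CB^{1-j}$. If $t$ lies on the tape and $k$ is a nearest cell, only addresses of $k$ receive weight. Hence
$$\mathcal M_g[\zeta,a_1(t),\dots,a_{p-1}(t)]=\langle\zeta,g(t)\rangle,\qquad g(t):=\psi(t-k)g_k.\tag{3}$$

Call a pair $(g,c)$ *valid* if $\|\mathcal M_g\|\le C_1+2^p$ and, for some choice of bits:

- unmarked cells have $\|g_k\|\le\frac18$;
- marked cells have $\frac78\le\|g_k\|\le\frac98$;
- $c$ is a unit vector within $\frac18$ of the row of the key cell.

**Lemma B.2.** Let $N=\lfloor b^Hd/(C\log d)\rfloor$ with $C$ sufficiently large. Any $N$ adaptively chosen linear functionals of $g$ can be answered online with the following guarantee. For any $v_1,\dots,v_N\in\mathbb R^d$ named afterwards, some valid pair agrees exactly with all answers and satisfies $\langle c,v_t\rangle\le\frac12\|v_t\|$ for all $t$.

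*Proof.* By Gram–Schmidt, we may assume that the functionals $Q_t$ are orthonormal. Let $J=B^{p-1}+1$ be the number of cells, and put $\varphi=e^{-c_0d/4}$ with $c_0=400^{-2}$.

Euclidean distance $\frac1{10}$ in $\Sigma$ corresponds to Hamming distance $d/400$. By the bounded-differences inequality, a subset of $\Sigma$ of density at least $\varphi^2$ comes within $\frac1{10}$ of all but a fraction $e^{-c_0d}/\varphi^2=\varphi^2$ of $\Sigma$.

We maintain the set $I$ of unprobed cells and two nonempty sets $\mathcal X,\mathcal Y\subset\Sigma^J$. Write $\mathcal X_I$ for the projection onto the coordinates in $I$. A *$k$-line* in $\Sigma^I$ is obtained by fixing all coordinates except $k$. The invariant is *thickness*: every line that meets $\mathcal X_I$ contains at least $\varphi^2|\Sigma|$ of its points, and likewise for $\mathcal Y_I$.

The *deficiency* of $\mathcal X$ is $\log(|\Sigma|^{|I|}/|\mathcal X_I|)\ge0$. A cell $k\in I$ is *thin* for $\mathcal X$ if $|\mathcal X_I|<\varphi|\Sigma|\,|\mathcal X_{I\setminus k}|$.

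*Step 1: probing a cell $k\in I$.* Obtain its status from Lemma B.1, and choose $c_k\in\Sigma$. Keep those $X\in\mathcal X$ with $\|X_k-c_k\|\le\frac1{10}$. Keep those $Y\in\mathcal Y$ whose $k$th row is within $\frac1{10}$ of $c_k$ if $k$ is unmarked, and of $-c_k$ if it is marked. Then remove $k$ from $I$.

By thickness and Markov's inequality, all but a fraction $4\varphi^2$ of the choices of $c_k$ retain at least half of both $\mathcal X_{I\setminus k}$ and $\mathcal Y_{I\setminus k}$. Take such a choice.

Thickness persists, since the $k$th row is constant along any other line. Each deficiency rises by at most $\log2$. If $k$ was thin for one of the sets, its deficiency falls by at least $c_0d/4-\log2$.

*Step 2: answering a functional $Q$.* First probe thin cells until neither set has one. Round $\langle Q,X\rangle\in[-\sqrt J,\sqrt J]$ to a multiple of $1/(100Jd)$. This splits $\mathcal X$ into at most $d^C$ classes. Keep a class with the largest projection on $I$.

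Restore thickness by repeatedly deleting lines with too few points. Since no cell was thin, this deletes at most
$$\sum_{k\in I}\varphi^2|\Sigma|\,|\mathcal X_{I\setminus k}|\le J\varphi|\mathcal X_I|$$
projected points, which is less than half of the chosen class. Treat $\mathcal Y$ in the same way, and answer with half the difference of the two rounded values. The deficiencies rise by at most $C\log d$.

*Step 3: counting and completion.* Initially both sets equal $\{X:\|\mathcal M_X\|\le C_1\}$, made thick by the same deletions. Comparing the rises and falls of deficiency shows that $N$ answers cause at most $C(N+1)\log d/d<b^H$ probes.

Fix bits as in Lemma B.1, and apply Step 1 to every remaining cell with its true status. At the key cell, also require $\langle c_k,v_t\rangle\le\frac12\|v_t\|$ for all $t$. By Hoeffding's inequality, this excludes a fraction at most $Ne^{-d/8}$ of the choices. Call the chosen vector $c$.

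Take surviving $X$ and $Y$. Add a combination of the $Q_t$ to $(X-Y)/2$ so that all answers become exact. There are at most $Jd$ orthonormal functionals, so this correction has norm at most $1/100$. The resulting pair is valid. ∎

## C An Energy Whose Stationary Points Reveal the Key

### C.1 Construction

The state $\xi$ consists of $b$ *heads* at each level $\ell=0,\dots,H$. Head $(\ell,i)$ has a vector $\zeta_{\ell i}\in\mathbb R^d$ and a position $x_{\ell i}\in\mathbb R$. At level zero, the position is the constant $x_{0i}=1$.

The intended behavior is as follows. The heads at one level serve $b$ sibling nodes, and a head locks when it reaches its marked cell. The level below works for the first unlocked head and pulls it toward the sum of its children's values.

Assign the radius $\rho_J=2$ to each vector block $\xi_J=\zeta_{\ell i}$, and $\rho_J=2b^\ell$ to each position block. Let $\Omega$ be the set where $\|\xi_J\|\le3\rho_J$ for all blocks. A *wall force* at $\xi$ is a vector with blocks $\nu_J\xi_J$, where $\nu_J\ge0$, and $\nu_J=0$ whenever $\|\xi_J\|\le\rho_J$.

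For a large absolute constant $C_0$, put
$$D_\ell=10^H(C_0b)^{\ell+1},\qquad\mu_\ell=10^{H-\ell},\qquad\eta=1/(bD_H).$$
We use four $C^1$ piecewise quadratic functions.

- The function $\sigma(r^2)\in[0,1]$ is zero for $r\le0.2$ and one for $r\ge0.3$.
- The function $\alpha(r^2)\in[0,1]$ is zero for $r\in[0.2,0.3]$ and one for $r\notin(0.1,0.4)$.
- The function $\operatorname{hub}(t)$ equals $|t|$ for $|t|\ge1$, and $(1+t^2)/2$ otherwise.
- The function $\Theta$ has $\Theta(0)=0$. Its derivative is constant on $[0,\eta^2]$ and linearly interpolates $1/(8\sqrt s)$ at the knots $s=2^j\eta^2$, $j\ge0$.

The function $\vartheta(r)=2r\Theta'(r^2)$ takes values in $[0,0.3]$, and $\vartheta(r)\ge\frac14$ for $r\ge\eta$.

Write $\sigma_{\ell i}=\sigma(\|\zeta_{\ell i}\|^2)$ and $\pi_{\ell i}=(1-\sigma_{\ell i})\prod_{j<i}\sigma_{\ell j}$, so that $\sum_i\pi_{\ell i}\le1$. Starting from $q_H=0$ and $\lambda_H=1$, define
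$$q_{\ell-1}=b\Big(q_\ell+\sum_ii\,\pi_{\ell i}\Big),\qquad\lambda_{\ell-1}=\lambda_\ell\prod_i\alpha(\|\zeta_{\ell i}\|^2),\qquad t_{\ell i}=o(\ell,q_\ell+i)+x_{\ell i}.$$
Here the formula for $o$ is used with real $q$. On $\Omega$, every $t_{\ell i}$ lies on the tape.

Let $S_0=\sum_i\sigma_{0i}$, and $S_\ell=\sum_ix_{\ell i}$ for $\ell\ge1$. The known energy is
$$\Phi_0=\sum_{\ell,i}\lambda_\ell D_\ell\Big[\tfrac12\|\zeta_{\ell i}\|^2+\Theta(\|\zeta_{\ell i}\|^2)\Big]+\sum_{\ell\ge1,\,i}\lambda_\ell\mu_\ell\pi_{\ell i}\operatorname{hub}(x_{\ell i}-S_{\ell-1}),$$
and the full energy is
$$\Phi=\Phi_0-\sum_{\ell,i}\lambda_\ell D_\ell\langle\zeta_{\ell i},g(t_{\ell i})\rangle.$$
Finally, let $Z(\xi)$ list, for every head, the $p$ vectors
$$\lambda_\ell D_\ell\zeta_{\ell i},\qquad B^{j-1}a_j(t_{\ell i})\quad(1\le j\le p-1).$$

### C.2 Stationary states

**Lemma C.1.** Let $(g,c)$ be valid and $\xi\in\Omega$. Suppose that a vector $\omega$ with $\|\omega\|\le b^{-2}$ and a wall force $W$ satisfy
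$$\|\nabla\Phi(\xi)+DZ(\xi)^\top\omega+W\|\le b^{-2}.\tag{4}$$
Then $\|\zeta_{H0}\|\ge0.4$ and $\langle c,\zeta_{H0}\rangle\ge0.9\|\zeta_{H0}\|$.

*Proof.* Call level $\ell$ *active* if $\lambda_\ell=1$ and $q_\ell$ is an integer. Level $H$ is active. Consider a head $(\ell,i)$ at an active level. Drop its indices, and let $u$ be the sum at the node $(\ell,q_\ell+i)$.

*Step 1: the equation for $\zeta$.* Besides the head's own terms with factor $D_\ell$ and the wall force, the $\zeta$-block of (4) has three contributions.

- The $\operatorname{hub}$ terms contribute at most $C\mu_\ell b^\ell$, since $\sum_j|\partial\pi_{\ell j}/\partial\sigma_{\ell i}|\le2$. This bound also covers the dependence of $S_0$ on $\zeta$ when $\ell=0$.
- Lower levels contribute at most $Cb\sum_{\ell'<\ell}D_{\ell'}$ through the factors $\lambda_{\ell'}$. They contribute nothing through $q_{\ell'}$, because $\alpha=0$ wherever $\sigma'\ne0$.
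- The term $DZ^\top\omega$ contributes at most $CD_\ell/b$. Indeed, each lower tape position has $\zeta$-derivative at most $Cb^{\ell+1}$, so $\|\partial_\zeta Z\|\le C(D_\ell+\ell b^{\ell+2})\le CbD_\ell$.

The first two are at most $CD_\ell/C_0$. Choosing $C_0$ and then $B$ large, we obtain $\nu\ge0$ with
$$\big\|\big(1+\nu+2\Theta'(\|\zeta\|^2)\big)\zeta-g(t)\big\|\le0.01.$$
Thus $\|\zeta\|<2$, so $\nu=0$, and
$$\big|\,\|\zeta\|+\vartheta(\|\zeta\|)-\|g(t)\|\,\big|\le0.01.\tag{5}$$

If $\|\zeta\|\ge\eta$, then $\|g(t)\|\ge0.24$. In that case the nearest cell $k$ is marked, $|x-u|<\frac12$, and the angle between $\zeta$ and $g_k$ is at most $\arcsin\frac1{24}$.

At level zero, (5) shows that $\sigma_{0i}$ equals the bit of the leaf being served.

*Step 2: the equation for $x$.* For $\ell\ge1$, the level above exerts a force of at most $\mu_\ell/10$ on $x$, and $\|\partial_xZ\|\le C$. With $k$ a nearest cell and $\nu'x$ the wall force, we get
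$$\big|-D_\ell\psi'(t-k)\langle\zeta,g_k\rangle+\mu_\ell\pi_{\ell i}\operatorname{hub}'(x-S_{\ell-1})+\nu'x\big|\le0.11\mu_\ell.\tag{6}$$

Suppose $\|\zeta\|\ge0.1$. Step 1 gives $\psi(x-u)\ge0.3$, $\langle\zeta,g_k\rangle\ge0.08$ and $\nu'=0$. Since $|\psi'(s)|=16|s|\sqrt{\psi(s)}$, inequality (6) yields
$$|x-u|\le3\mu_\ell/D_\ell\le1/(100b).$$
Then (5) gives $\|\zeta\|>0.4$. Call such a head *locked*.

Every head at the level is thus either locked or has $\|\zeta\|<0.1$. Hence the next level is active, and by induction all levels are active.

*Step 3: all heads above level zero are locked.* Otherwise take the lowest level $\ell\ge1$ with an unlocked head, and its first such head $i$. Then $\pi_{\ell i}=1$, and level $\ell-1$ serves the children of its node. Consequently $|S_{\ell-1}-u|\le0.01$.

By (5), $\|g(t)\|\le0.41$, which forces $|x-u|\ge\frac14$. Multiply the three terms in (6) by $\operatorname{sign}(x-u)$.

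- The second becomes at least $0.24\mu_\ell$.
- The third is nonnegative, since $\nu'>0$ requires $|x|>2b^\ell$.
- The first is nonnegative if $\|\zeta\|\ge\eta$. Otherwise its magnitude is at most $CD_\ell\eta\le C/b$.

This contradicts (6).

In particular, head $(H,0)$ is locked on the key cell. The angle between $\zeta_{H0}$ and $c$ is at most $\arcsin\frac1{24}+\arcsin\frac18$, which proves the lemma. ∎

## D Realization by a Quartic Polynomial

### D.1 Small networks

A *network* is a composition of affine maps and coordinatewise maps $t\mapsto t_+^2$. We call it *small* if its depth is at most $\log^Cd$, and its width, weights and intermediate values on $\Omega$ are at most $d^C$. Sums, products and $C^1$ quadratic splines are computed exactly at constant depth. The spline $\Theta$ needs only $O(\log d)$ knots on $\Omega$.

On the tape, each coordinate of $a_j$ is, after an affine change of variable, a train of $2^s$ even bumps with spacing $d$, where $s=O(\log d)$. The centered trains satisfy
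$$\operatorname{train}_s(t)=\operatorname{train}_{s-1}\big(\operatorname{hub}(t)-2^{s-2}d\big).$$
For $|t|\ge1$ this is symmetry, and for $|t|<1$ both sides vanish.

It follows that $(Z,\Phi_0)$ is computed on $\Omega$ by a small network of width at most $b^Cd$.

**Lemma D.1.** Let $(\bar Z,\bar\Phi)$ be computed on $\Omega$ by a small network of width $\mathsf w$, with $\bar\Phi\ge0$. Let $1\le K,\delta^{-1}\le d^C$. There is a quartic $P(z,z')$ in at most $\mathsf w\log^Cd$ variables with the following properties.

1. $P\ge-1$ everywhere, and $P\le\bar\Phi(0)+1$ somewhere.
2. If $P\le K$, then $\|z-\bar Z(\xi)\|\le\delta$ for some $\xi\in\Omega$.
3. If $\omega=-\nabla_zP$ has norm at most $K$ and $\|\nabla_{z'}P\|\le1$, then some $\xi\in\Omega$ and wall force $W$ satisfy
$$\|z-\bar Z(\xi)\|\le\delta,\qquad\|\nabla\bar\Phi(\xi)+D\bar Z(\xi)^\top\omega+W\|\le\delta.$$

*Proof. Step 1: polynomial gates.* Use the Newton–Schulz iteration $s_0(t)=t$, $s_{k+1}=s_k(3-s_k^2)/2$. Each $s_k$ is odd, and is increasing and concave on $[0,1]$.

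One step multiplies a value in $[0,\frac12]$ by at least $\frac{11}8$. On $[\frac12,1]$ it multiplies the distance to one by at most $\frac34$. Hence, after $k=O(\log(1/\delta'))$ steps, $1-s_k(t/2)\le\delta'$ for $t\in[\delta',1]$. Concavity gives $ts_k'(t)\le2(1-s_k(t/2))$. Therefore $t^2(1+s_k(t))/2$ is within $C\delta'$ of $t_+^2$ in $C^1[-1,1]$.

Replace each gate by a rescaled copy of this polynomial. On the relevant range, every original layer and its Jacobian are $d^C$-Lipschitz. Errors in values and Jacobians therefore grow by at most $\exp(\log^Cd)$.

We obtain a polynomial map $(\widetilde Z,\widetilde\Phi)$ within $\delta/(10K)$ of $(\bar Z,\bar\Phi)$ in $C^1(\Omega)$. It is a composition of $h\le\log^Cd$ quadratic maps of width $O(\mathsf w)$, with coefficients at most $d^C$.

*Step 2: definition of $P$.* Add a scalar input block $\xi_0$ of radius one. Carry its successive squares through the layers, and use them to make every layer a homogeneous quadratic map:
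$$w_0=(\xi_0,\xi),\qquad w_i=Q_i(w_{i-1})\quad(1\le i\le h),\qquad w_h=(z,\phi).$$
When $\xi_0=1$, the output is $(\widetilde Z,\widetilde\Phi)$.

For every input block, including $\xi_0$, add the equations
$$y_{J,1}=\frac{\|\xi_J\|^2}{4\rho_J^2},\qquad y_{J,i+1}=y_{J,i}^2\quad(i<h'),\qquad h'=h+\lceil\log^2d\rceil.$$

Now regard all these quantities as independent variables $w=(z,w')$. Let $e(w)$ list the residuals of the equations, and put $y=\sum_Jy_{J,h'}$. Define
$$P=E+\Lambda\|e\|^2,\qquad E=\phi+y+\gamma^{-1}(\xi_0-1)^2+\gamma\|w\|^2,\qquad z'=\gamma w'.$$
We take $\gamma$ small, and then $\Lambda$ large. The hypothesis of item 3 reads
$$\nabla_wP=-(\omega,\omega'),\qquad\|\omega\|\le K,\quad\|\omega'\|\le\gamma.$$

*Step 3: the limit $\Lambda\to\infty$.* Give each scalar variable its formal degree in the input, and consider the vector field $V=\sum_a\deg(w_a)\,w_a\,\partial_{w_a}$. Every residual is weighted homogeneous, so $V\|e\|^2\ge0$.

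For fixed $d$ and $\gamma$, we have $VE\ge2\gamma\|w\|^2-O(1+\|w\|)$, whereas the hypothesis gives $VP=O(\|w\|)$. Hence $w$ is bounded independently of $\Lambda$.

The Jacobian of $e$ in the non-input variables is unit triangular, so $\Lambda e$ is bounded as well. Every limit point therefore lies on the graph $e=0$. It is stationary along this graph for
$$E+\langle\omega,z\rangle+\langle\omega',w'\rangle.\tag{7}$$

*Step 4: confinement on the graph.* Let $\theta=\max_J\|\xi_J\|/\rho_J$, and suppose $\theta\ge3$. Differentiate (7) by dilating a block that attains the maximum.

The term $y$ contributes $2^{h'}(\theta/2)^{2^{h'}}$. The variables $y_{J,i}$ contribute at most $\gamma h'$ times this amount through $\omega'$. Their squares in $\gamma\|w\|^2$ contribute nonnegatively, as does $\gamma^{-1}(\xi_0-1)^2$.

For a suitable $U\le d^C$, induction over the layers bounds every $w_i$ and its derivative by $(U\theta)^{2^{h+2}}$. All remaining contributions are thus at most $(U\theta)^{2^{h+5}}$. Since $\theta/2\ge\theta^{1/3}$, the choice of $h'$ makes this negligible uniformly in $\theta\ge3$.

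The derivative is positive, a contradiction. Hence $\theta<3$.

*Step 5: the limit $\gamma\to0$.* The points now lie in a fixed compact set. The $\xi_0$-derivative of (7) forces $\xi_0\to1$. Every limit satisfies
$$\xi\in\Omega,\qquad z=\widetilde Z(\xi),\qquad\nabla\widetilde\Phi+D\widetilde Z^\top\omega+\nabla_\xi y=0.$$
Each block of $\nabla_\xi y$ is a nonnegative multiple of $\xi_J$. When $\|\xi_J\|\le\rho_J$, its norm is at most $2^{h'-2^{h'}}$, which is negligible. Item 3 follows by compactness, for small $\gamma$ and then large $\Lambda$.

*Step 6: sublevel sets.* For fixed $\gamma$, the function $E$ is coercive. The set $\{P\le K\}$ is therefore bounded independently of $\Lambda$, and it approaches the graph as $\Lambda\to\infty$.

On the graph, $\phi+y\le K$ forces $\theta<3$ by the estimates of Step 4. As $\gamma\to0$ we again get $\xi_0\to1$. This proves item 2. It also gives $P\ge\widetilde\Phi(\xi)-o(1)\ge-1$ on the sublevel set. Evaluating $P$ on the graph over $(\xi_0,\xi)=(1,0)$ completes item 1. ∎

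### D.2 Proof of Proposition 4.5

Put $r=B^{-(p-1)/2}$ and $R=b^6rD_H$. Apply Lemma D.1 with
$$\bar Z=rZ,\qquad\bar\Phi=b^3r\Phi_0,\qquad K=R^A,$$
and with $\delta$ a sufficiently small fixed power of $1/d$. The polynomial has at most $b^Cd$ variables. We can thus choose $B\approx n$ so that there are at most $n/2$.

We have $D_H\approx B^{p-1}$, so $R\approx n^{(p-1)/2}$. The maximality of $H$ also gives $bD_H\ge B^{p-1}$.

Write $z_{\ell i}^{(0)},\dots,z_{\ell i}^{(p-1)}$ for the blocks of $z$, and let $z^*=z_{H0}^{(0)}$. For each valid pair $(g,c)$, define
$$G(z)=-b^3B^{(p-1)/2}\sum_{\ell,i}\mathcal M_g\big[z_{\ell i}^{(0)},\dots,z_{\ell i}^{(p-1)}\big].$$
Then $\|D^pG\|\le Cb^4(H+1)B^{(p-1)/2}\le R$. The choice of $r$ gives
$$B^{(p-1)/2}\,r^p\prod_{j=1}^{p-1}B^{j-1}=r.$$
By (3), it follows that
$$\bar\Phi+G\circ\bar Z=b^3r\,\Phi\quad\text{on }\Omega.\tag{8}$$

On $\Omega$, each of $\|\bar Z\|$, $\bar\Phi$ and $|G\circ\bar Z|$ is at most $R/2$. Parts (a) and (b) now follow from Lemma D.1.

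Under the hypotheses of (c), we have $\|\nabla_zP\|\le A+R^p\le R^A$, so item 3 applies. The vector $-\nabla_zP$ is within $A+1$ of $\nabla G(\bar Z(\xi))$. Using (8) and dividing by $b^3r$ gives (4). Lemma C.1 then proves (c), because $z^*$ is within $\delta$ of $rD_H\zeta_{H0}$ and $rD_H\to\infty$.

Finally, $G(z)$ is linear in $g$. Part (d) is therefore Lemma B.2, with $N\approx n^p$. ∎

## E Proof of Theorem 4.4

We construct functions with tolerance $\varepsilon=\frac12$ and prior $m^\pi=P$. When $p\ge4$, we have $D^{p+1}P=0$, so they also satisfy Assumption 4.1 with $m^\pi=0$. Translating and rescaling the argument, and rescaling the values, gives arbitrary parameters with the same $T$.

The algorithm's output is counted as one more query, and shorter runs are padded. The functions do not depend on unused coordinates.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to one on $\mathbb B(0,2)$ and zero outside $\mathbb B(0,3)$. Then
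$$\|D^j[\chi(z/\rho)G(z)]\|\le CR\rho^{p-j}\qquad(0\le j\le p+1).\tag{9}$$

### E.1 One copy

Take $f=P+\chi(z/R^{p+2})G(z)$, started at a point where $P\le R$. By (9), the added term and its gradient are at most $R^A/2$, and $L\le CR^{-p-1}$. Parts (a) and (b) give $f_{\rm gap}\le CR$. The normalized parameter of this instance is at most $CR^{-1/p}\le1$.

At a $\frac12$-stationary point, (b) shows that the cutoff is locally one, so (c) applies. By (d), this conclusion can be made false at each of the first $N$ queries. Hence at least $N\approx n^p$ evaluations are necessary whenever $T\ge1$.

### E.2 A chain of copies

Take a binary tree of height $K$, where $1\le K\le2n^{1/3}$. Introduce registers $y_1,\dots,y_K\in\mathbb R^{\lceil\sqrt n\rceil}$, which use at most $n/2$ coordinates. Put $\varrho(y)=\sqrt{1+\|y\|^2}$ and $R_\ell=2^{2\ell/3}R$.

Choose smooth nonnegative nondecreasing functions as follows, with derivatives of orders $1,\dots,p+1$ bounded by $C$.

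- The function $S$ is zero on $(-\infty,0]$ and one on $[1,\infty)$.
- The function $h_0$ is bounded by $C$ and has slope four on $[-2,1]$.
- For $\ell\ge1$, the function $h_\ell$ is zero on $(-\infty,0]$, has slope four on $[1,2R_\ell]$, and is at most $12R_\ell$.

Each internal node $v$ at height $\ell$ receives a unit vector $w_v$. Set
$$\theta_v=\langle w_v,y_\ell\rangle-\tfrac12\varrho(y_\ell),\qquad s_v=S(\theta_v/R_\ell-1).$$

Each leaf $a$ receives a pair $(G_a,c_a)$. Let $v(a)$ be the lowest ancestor that has $a$ in its left subtree. Define
$$\gamma_a=S\big(\langle c_a,z^*\rangle-\tfrac12\varrho(z^*)\big),\qquad F_a=\chi(z/R)G_a(z)-\gamma_a\,h_0(\theta_{v(a)}).$$
The last term is omitted for the rightmost leaf. Its $z$-gradient is bounded by a constant, and we choose $A$ to exceed that constant by at least one.

Let $U_0=2R$ and $U_\ell=2U_{\ell-1}+13R_\ell$, so that $U_\ell\le C2^\ell R$. For a node $v$ at height $\ell$ with children $v0$ and $v1$, define
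$$F_v=-h_\ell(\theta_v)+(1-s_v)F_{v0}+s_v(F_{v1}-U_{\ell-1}-R).$$
The objective is
$$f=P+\sum_{\ell=1}^K\varrho(y_\ell)+F_{\rm root}.$$

*Step 1: the gap.* Wherever $|G_a(z)|\le R$ for all $a$, induction gives
$$-U_\ell\le F_v\le R.\tag{10}$$
Elsewhere, (b) gives $P>R^A$, while $F_{\rm root}\ge-U_K-CR^{p+1}$. Starting at $y=0$ and a point where $P\le R$, we obtain $f_{\rm gap}\le C2^KR$.

*Step 2: smoothness.* The switch $s_v$ varies only where $\|y_\ell\|\ge R_\ell$, so $\|D^js_v\|\le CR_\ell^{-j}$.

Fix a unit direction $e$ with register components $e_\ell$. Let $M_{\ell,j}$ be the supremum of $|\partial_e^jF_v|$ over all points and all nodes at height $\ell$. We have $M_{0,j}\le CR^{p+1-j}$ and $M_{\ell,0}\le C(R^{p+1}+2^\ell R)$. For $j\ge1$, Leibniz's rule gives
$$M_{\ell,j}\le M_{\ell-1,j}+C\|e_\ell\|^j+C2^\ell RR_\ell^{-j}+C\sum_{i=1}^jR_\ell^{-i}M_{\ell-1,j-i}.$$
Induction on $j$, with a geometric sum over $\ell$, yields
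$$M_{\ell,j}\le C2^{-\ell/3}R_\ell^{p+1-j}\qquad(0\le j\le p).$$
For $j=p+1$, the increment at height $\ell$ is then at most $C(\|e_\ell\|^2+2^{-\ell/3})$, which is summable. The terms $\varrho(y_\ell)$ contribute at most $C\sum_\ell\|e_\ell\|^2$. Hence $\|D^{p+1}(f-P)\|\le C$, independently of $K$.

*Step 3: stationary points.* Suppose $\|\nabla f\|\le\frac12$ at a point. The $z$-gradient of $F_{\rm root}$ is a convex combination of leaf gradients, so it is at most $CR^p$. Thus (b) and (10) hold there.

Descend from the root. Suppose the switches above $v$ are locally constant and select $v$. Then
$$\nabla_{y_\ell}f=(1+\lambda/2)\nabla\varrho(y_\ell)-\lambda w_v,\qquad\lambda=-\partial F_v/\partial\theta_v.\tag{11}$$
By (10) and monotonicity, $\lambda\ge h_\ell'(\theta_v)\ge0$.

If $\lambda\ge4$, the norm of (11) is at least one. Hence $\lambda<4$ and $\theta_v\notin[1,2R_\ell]$. The switch $s_v$ is therefore locally zero or one, and the descent reaches a leaf $a$. Part (c) now gives $\gamma_a=1$.

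Suppose $a$ is not the rightmost leaf, and take $v=v(a)$. Since $s_v=0$, we have $\theta_v<1$. Also $h_0'(\theta_v)\le\lambda<4$, so $\theta_v<-2$. This implies $\|y_\ell\|>1$ and $\langle w_v,y_\ell\rangle<\frac12\|y_\ell\|$.

The norm of (11) is at least the distance from $\nabla\varrho(y_\ell)$ to the ray through $w_v$. That distance is at least $\frac1{\sqrt2}\cdot\frac{\sqrt3}2>\frac12$, a contradiction.

Every $\frac12$-stationary point thus selects the rightmost leaf $a$ and has $\gamma_a=1$.

*Step 4: the adversary.* Give each leaf, from left to right, a phase of $N$ queries. During phase $a$, call an ancestor *pending* if $a$ lies in its left subtree. Answer as though $\gamma_a=0$ and $\theta_v\le0$ at every pending node.

Under these conditions, later leaves have weight zero. The value of $f$ is a quantity already fixed plus a known multiple of $G_a(z)$. Obtain $G_a(z)$ from (d).

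At the end of the phase, fix $(G_a,c_a)$ by (d). This makes $\gamma_a=0$ at all queries of the phase. If $a$ is not the rightmost leaf, choose $w_{v(a)}$ so that $\langle w_{v(a)},y_\ell\rangle\le\frac12\|y_\ell\|$ at every query so far. A random normalized sign vector succeeds with positive probability, since $2^KNe^{-\sqrt n/8}<1$.

The final function satisfies every condition assumed in the answers. By Step 3, none of the first $2^KN$ queries is $\frac12$-stationary.

*Step 5: choice of $K$.* By Steps 1 and 2, the normalized parameter of the instance is at most $C_22^KR$ for a constant $C_2$.

If $T\ge2C_2R$, take the largest $K$ with $C_22^KR\le T$. Then $K\le2n^{1/3}$, and the algorithm needs at least
$$2^KN\ge\max\Big\{N,\frac{NT}{2C_2R}\Big\}\approx n^p+n^{(p+1)/2}T$$
evaluations. If $T<2C_2R$, then $n^p+n^{(p+1)/2}T\approx n^p$, and Section E.1 gives the bound. ∎

## References

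[1] W. Hu, P. Xie, Y.-X. Yuan, L. Zhang. BUP-TR: Bayesian underdetermined projection trust-region methods for derivative-free optimization. arXiv:2605.30841.

[2] M. J. D. Powell. The NEWUOA software for unconstrained optimization without derivatives. In *Large-Scale Nonlinear Optimization*, Springer, 2006.

[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.

[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[5] A. Chaudhry, K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935.

[6] A. Chaudhry, K. Scheinberg, S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441.

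[7] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[8] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

[9] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[10] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781.

[11] N. Doikov, G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412.

[12] D. Adil, B. Bullins, A. Sidford, C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786.

[13] L. Chen, C. Liu, L. Luo, J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.

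[14] W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208.

[15] N. Doikov, G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. Preprint, 2025.

[16] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[17] A. Chattopadhyay, M. Koucký, B. Loff, S. Mukhopadhyay. Simulation theorems via pseudo-random properties. *Comput. Complexity* 28, 2019.

[18] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, G. N. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. STOC 2019.

[19] L. Blum, M. Shub, S. Smale. On a theory of computation and complexity over the real numbers. *Bull. Amer. Math. Soc.* 21, 1989.

[20] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
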